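# Exact Minimax Constants for Uniform Estimation of Regression Functions under Sign Restrictions on Partial Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restrictions such as monotonicity and supermodularity often leave the nonparametric rate of convergence unchanged, and it has been conjectured that they lower its constant. This paper computes the constant under supremum loss on an interior cube. It assumes $d$ covariates with a continuous positive density, Gaussian errors and Hölder smoothness $\beta$. For every finite family of sign restrictions whose highest order $k$ is below $\beta+1$, the normalized minimax risk converges. The limit combines an optimal recovery constant with a dimension $D$, which counts the locations where estimation can be difficult. It equals $d$ when $k\le\beta$ and is strictly smaller when $k>\beta$. For $\beta\le1$, monotonicity in $j\ge1$ covariates multiplies the required sample size by $2^{-j/\beta}(d-1+\beta)/d$. The constant is also found for bivariate supermodularity with any $\beta>0$ and for concavity with $\beta>1$. With one covariate and one restriction of order $p$, the uniform rate on the whole interval has a logarithmic factor if and only if $p<\beta+1$.

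JEL Classifications: C14.
Keywords: Nonparametric regression, Shape restrictions, Minimax constant, Supremum norm, Optimal recovery.

## 1 Introduction

A researcher who knows the sign of a derivative of the regression function would like to know how many observations this knowledge is worth. Kiefer (1982) found that order restrictions do not speed up convergence, and suggested that they may affect the constant. Beresteanu (2007, Theorem 4) states the corresponding result for regression on one covariate: signing a derivative leaves the optimal exponent of Stone (1980, 1982) unchanged. That paper defines rates under integrated loss and, in its footnote 16, under supremum loss. It then approximates the reduction in the constant through bounds on metric entropy.

Exact constants under supremum loss are known for unrestricted classes. Korostelev (1993) found them for Hölder smoothness at most one, and Donoho (1994) reached higher smoothness through optimal recovery. Bertin (2004a, 2004b) treated several covariates and random designs. For convex Hölder functions of one variable, Wang & Shen (2013) and Lebair, Shen & Wang (2017) established the uniform rate. Dümbgen (2003) built confidence bands for monotone and convex curves that are asymptotically sharp at smooth curves. Kwon & Kwon (2020) studied inference at a single point for monotone Hölder functions. Under integrated loss, Efromovich (2001) showed that order restrictions leave the Pinsker constant for smooth densities unchanged.

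This paper replaces the supremum version of Beresteanu's theorem by an exact limit, for any number of covariates and any finite combination of restrictions of order below $\beta+1$. In the Gaussian model of Section 2, the minimax squared error on an interior cube is asymptotic to
$$
\frac{A^2}{4}\left(\frac{8D\sigma^2\log n}{(2\beta+d)\,g_0\,n}\right)^{2\beta/(2\beta+d)} .
$$
Here $g_0$ is the minimum of the design density on the cube, and $A$ measures the difficulty of estimation at one point.

Without restrictions this is the formula of Korostelev and Donoho, with $D=d$. One might expect restrictions to act through $A$ alone. They do so when $k\le\beta$. When $k>\beta$ there is a second gain which, to my knowledge, has not been identified before. A bump of width $h$ and height $h^\beta$ has $k$th derivatives of size $h^{\beta-k}$. It can be added to $f$ only where the signed derivatives of $f$ are already that large. A signed derivative has a bounded integral, so there are only about $h^{-D}$ such places, with $D<d$. The proof shows that an estimator can exploit this without knowing the places, and that the hardest local problem can occur at all of them simultaneously.

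Section 2 defines $A$ and $D$ and describes the estimator. Section 3 states the main theorem and converts it into sample sizes. Section 4 treats one covariate, supermodularity and concavity, and Section 5 lists what remains open. Appendix A constructs functions with concentrated derivatives. Appendix B proves the theorems.

## 2 Restrictions on Partial Derivatives and their Local Analog

We observe $n$ independent copies of $(X,Y)$, where
$$
Y=f(X)+\sigma\xi ,\tag{1}
$$
$\sigma>0$, and $\xi\sim N(0,1)$ is independent of $X$. The density $g$ of $X$ is continuous and positive on $S=[0,1]^d$. Let $S_0\subset(0,1)^d$ be a closed cube of positive volume and put $g_0=\min_{S_0}g$. The minimax risk of a class $\mathcal F$ is
$$
\mathcal R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E\sup_{x\in S_0}\big(\hat f(x)-f(x)\big)^2 .
$$

Write $\beta=q+\alpha$, with $q\ge0$ an integer and $0<\alpha\le1$, and let $r=\beta/(2\beta+d)$. For $L,B>0$ define
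$$
[f]=\max_{|\nu|=q}\sup_{x\ne y}\frac{|\partial^\nu f(x)-\partial^\nu f(y)|}{\sum_i|x_i-y_i|^\alpha},
$$
$$
\mathcal H=\{f\in C^q(S):\ [f]\le L,\ |\partial^\nu f|\le B\text{ for }|\nu|\le q\}.
$$

**Definition 1** *A **family of restrictions** is a finite set $\mathcal P$ of nonzero multi-indices with signs $\epsilon_p\in\{-1,1\}$. Its **order** is $k=\max_{p\in\mathcal P}|p|$, or $0$ if $\mathcal P$ is empty. The restricted class is*
$$
\mathcal F=\{f\in\mathcal H:\ \epsilon_p\partial^pf\ge0\text{ for all }p\in\mathcal P\}.
$$

Derivatives are distributional, so each $\epsilon_p\partial^pf$ is a nonnegative measure on the open cube. This is the same as signing the corresponding finite differences.

### 2.1 The difficulty at one point

**Definition 2** *The **local class** $\mathcal C$ consists of all $\phi\in C^q(\mathbb R^d)$ with $[\phi]\le L$ that obey the restrictions with $|p|\ge\beta$. Its **modulus** is*
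$$
\omega(t)=\sup\{\phi(0)-\psi(0):\ \phi,\psi\in\mathcal C,\ \|\phi-\psi\|_2\le t\},\qquad A=\omega(1).
$$

This is the modulus of Donoho & Liu (1991). Taylor's formula shows that $A$ is finite. The class is invariant under translations and under $\phi\mapsto s^\beta\phi(\cdot/s)$, so $\omega(t)=At^{2r}$.

### 2.2 The number of difficult points

Let $Q(x,s)$ be the open cube with center $x$ and side $s$, and let $I=Q(0,1)$. All cubes are parallel to the axes. For smooth $w$ put
$$
m(w)(x)=\min\{\epsilon_p\partial^pw(x):\ p\in\mathcal P,\ |p|=k\}.
$$
Note that $m(w+v)\ge m(w)+m(v)$.

**Definition 3** *Let $\beta<k<\beta+1$. An **$(N,\rho)$-pattern** is a function $w\in C_c^\infty(I)$ such that $m(w)\ge-1$ everywhere and $m(w)\ge\rho^{\beta-k}$ on $N\ge1$ disjoint cubes of side $\rho<1$. The **dimension** of the family is*
$$
D=\sup\Big\{\frac{\log N}{\log(1/\rho)}:\ \text{an }(N,\rho)\text{-pattern exists}\Big\}.
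$$
*For $k\le\beta$ set $D=d$. For $k\ge\beta+1$ set $D=(d+\beta-k)_+$.*

Call the family **coherent** if, for some $a\in\mathbb R^d$, the numbers $\epsilon_pa^p$ with $p\in\mathcal P$, $|p|=k$, are all positive or all negative. This covers a single restriction of top order, any monotonicity restrictions, supermodularity and submodularity.

**Proposition 1** *Let $\beta<k<\beta+1$, so that $k=q+1$ and $\alpha<1$. Then*
$$
d\alpha\le D\le d-1+\alpha=d+\beta-k .
$$
*Every coherent family attains the upper bound. For $d=2$, the family $\partial_1^2f\ge0$, $\partial_2^2f\le0$ attains the lower bound.*

### 2.3 The estimator

Throughout, set
$$
\ell=\frac{\log n}{2\beta+d},\qquad h=\Big(\frac{\sigma^2\ell}{n}\Big)^{1/(2\beta+d)},
$$
so that $\log(1/h)\sim\ell$. Fix $\eta\in(0,1)$ and a large integer $R$. Consider the points $z\in h\mathbb Z^d$ whose **cell** $z+h[-\frac12,\frac12]^d$ meets $S_0$. Divide the **window** $z+h(-R,R)^d$ into bins $E$ of side $h/R$. If $N_E$ observations fall in $E$, define
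$$
V_z(f)=\frac1{\sigma^2\ell}\sum_{E:\,N_E>0}\frac1{N_E}\Big(\sum_{X_i\in E}(Y_i-f(X_i))\Big)^2 .
$$

When $k>\beta$, call $z$ **rough for $f$** if every restricted derivative $\epsilon_p\partial^pf$ of order $k$ gives the window mass greater than $h^{d+\beta-k}/R$. When $k\le\beta$, call every $z$ rough. A function $f\in\mathcal F$ is **accepted** if
$$
V_z(f)\le2(D+\eta)\ \text{ at its rough points},\qquad V_z(f)\le2(d+\eta)\ \text{ at all others}.\tag{2}
$$
It is **weakly accepted** if $V_z(f)\le2(d+2\beta+1)$ for all $z$.

The estimator is the midpoint of the upper and lower envelopes of the accepted functions. If there are none, use the weakly accepted functions, and if there are none of these, use zero. Envelopes of shape restricted confidence sets appear in Hengartner & Stark (1995) and Dümbgen (2003). The feature needed here is that the critical values in (2) depend on the function being tested.

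## 3 Asymptotic Properties

### 3.1 Rate of convergence and its constant

**Theorem 1** *In model (1), let $d\ge1$ and $\beta>0$, and take any family of restrictions of order $k<\beta+1$. Then $A>0$, $D>0$ and*
$$
\lim_{n\to\infty}\Big(\frac n{\log n}\Big)^{2r}\mathcal R_n(\mathcal F)=\frac{A^2}{4}\left(\frac{8D\sigma^2}{(2\beta+d)\,g_0}\right)^{2r}.\tag{3}
$$
*If $k\ge\beta+1$, the right side of (3) is an upper bound for the upper limit.*

The estimator of Section 2.3 comes arbitrarily close to this constant when $\eta$ is small and $R$ is large.

### 3.2 Efficiency

Define
$$
e=\limsup_{n\to\infty}\big(\mathcal R_n(\mathcal F)/\mathcal R_n(\mathcal H)\big)^{1/(2r)} .
$$
Whenever (3) holds, $e=(A/A_0)^{1/r}D/d$, where $A_0$ is the value of $A$ without restrictions. In that case $en$ observations with the restrictions are asymptotically as good as $n$ without them.

**Corollary 1** *In model (1):*

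*(i) If $k<\beta$, then $e=1$.*

*(ii) If $k=\beta$, then $2^{-d/\beta}\le e\le1$. The lower value is attained when all derivatives of order $\beta$ are signed.*

*(iii) If $k>\beta$, then $e\le(d+\beta-k)_+/d<1$.*

*(iv) If $\beta\le1$ and the restrictions are monotonicity in $j\ge1$ covariates, then $e=2^{-j/\beta}(d-1+\beta)/d$ and*
$$
\mathcal R_n(\mathcal F)\sim\left(\frac{(d-1+\beta)\,\Gamma(2+d/\beta)\,L^{d/\beta}}{\beta\,2^{d+j/\beta}\,\Gamma(1+1/\beta)^d}\cdot\frac{\sigma^2\log n}{g_0\,n}\right)^{2r}.
$$

Under this loss, then, Kiefer's suggestion fails for $k<\beta$ and holds for every family with $k>\beta$. For example, with $d=1$ and $\beta=1/2$, monotonicity divides the required sample size by eight. A factor of four comes from $A$ and a factor of two from $D$.

## 4 Extensions

### 4.1 One covariate

For one covariate and one restriction, which is the setting of Beresteanu (2007, Theorem 4), we can treat every order and the whole support.

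**Theorem 2** *In model (1), let $d=1$ and $S_0=[0,1]$, and impose one restriction, of order $p\ge1$.*

*(a) If $p<\beta+1$, then (3) holds with $D=\min(1,\beta+1-p)$.*

*(b) If $p\ge\beta+1$, then $n^{2r}\mathcal R_n(\mathcal F)$ is bounded away from zero and infinity.*

The exponent $r$ is thus correct for every $p$, but the logarithm disappears at $p=\beta+1$. For instance, a convex Lipschitz function can be estimated with uniform error of order $n^{-1/3}$. The condition $k<\beta+1$ in Theorem 1 therefore cannot be weakened in general.

### 4.2 Supermodularity

For bivariate supermodularity that condition can be dropped.

**Theorem 3** *In model (1), let $d=2$ and $S_0\subset(0,1)^2$. Let $\mathcal P$ consist of $(1,1)$ and possibly $(1,0)$ or $(0,1)$ or both, with any signs. For every $\beta>0$, (3) holds with $D=\min(2,\beta)$ and $A>0$.*

Table 1 covers the restrictions that Beresteanu (2007, Table 1) compares by volume. That comparison favors monotonicity. Under the present criterion and for $1<\beta<2$, only supermodularity helps.

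**Table 1: The value of restrictions with two covariates**

| | Supermodularity | Monotonicity in both | All three |
|---|---|---|---|
| $D$ | $\min(2,\beta)$ | $\min(2,1+\beta)$ | $\min(2,\beta)$ |
| $e$ for $\beta\le1$ | $\le\beta/2$ | $4^{-1/\beta}(1+\beta)/2$ | $\le4^{-1/\beta}\beta/2$ |
| $e$ for $1<\beta<2$ | $\le\beta/2$ | $1$ | $\le\beta/2$ |
| $e$ for $\beta>2$ | $1$ | $1$ | $1$ |

### 4.3 Concavity

Concavity signs the second derivative in every direction. Count it as a restriction of order two, so that it enters $\mathcal C$ when $\beta\le2$.

**Theorem 4** *In model (1), let $\beta>1$ and $S_0\subset(0,1)^d$. Let $\mathcal F$ consist of the concave functions in $\mathcal H$, possibly with monotonicity restrictions added. Then (3) holds with $D=d\min(1,\beta-1)$ and $A>0$.*

## 5 Concluding Remarks

Sign restrictions lower the uniform risk in two ways. They make each difficult location easier, and when their order exceeds the smoothness they also make such locations rarer.

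Several questions remain. For incoherent families, $D$ is in general bounded here but not evaluated. Outside Corollary 1(iv), $A$ is left as the value of a convex program. For $d\ge2$ and $k\ge\beta+1$, only an upper bound is proved, except in Theorem 3. The estimator uses $\beta$, $L$, $B$ and $\sigma$, and need not itself obey the restrictions. Nothing is claimed about constants under integrated loss.

# Appendix

Throughout, $\chi\in C_c^\infty(I)$ satisfies $0\le\chi\le1$ and equals one on $Q(0,\frac12)$. Mollifiers are nonnegative, smooth and compactly supported. The positive constants $c,C$ may change from line to line and never depend on $n$.

## A Functions with Concentrated Derivatives

**Lemma 1** *Let $k\ge1$ and $0<\theta<1$. There is $c>0$ such that, for every $\rho<1/2$, some $v\in C_c^\infty(I)$ has $m(v)\ge-1$ everywhere and $m(v)\ge c\rho^{-\theta}$ on $Q(0,\rho)$.*

**Proof.** Give arbitrary signs to the unrestricted multi-indices of order $k$. Call $b$ *$\gamma$-homogeneous* if it is smooth off the origin and $b(2x)=2^\gamma b(x)$. Then $|\partial^\nu b(x)|\le C_\nu|x|^{\gamma-|\nu|}$. We first show that for all $k\ge0$, $d\ge1$ and all signs there is a $(k-\theta)$-homogeneous $b$ with
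$$
\epsilon_p\partial^pb\ge c|x|^{-\theta}\qquad\text{for all }|p|=k.\tag{4}
$$

For $k=0$ take $\pm|x|^{-\theta}$, and for $d=1$ take $\pm x^k|x|^{-\theta}$. Otherwise use induction on $k+d$ and write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $b_1$ solve the problem of order $k-1$ on $\mathbb R^d$ with signs $\epsilon_{p+e_1}$. Let $b_2$ solve the problem of order $k$ on $\mathbb R^{d-1}$ with signs $\epsilon_{(0,p)}$. Put
$$
G(t,y)=\int_0^tb_1(\tau,y)\,d\tau+Kb_2(y).
$$
Then $G(2x)=2^{k-\theta}G(x)$. Derivatives of $b_1$ up to order $k-1$ are locally dominated by $C|\tau|^{-\theta}$, so $G\in C^{k-1}(\mathbb R^d)$.

For $y\ne0$ the function $G$ is smooth. If $p_1\ge1$, then $\partial^pG=\partial^{p-e_1}b_1$, which satisfies (4). If $p_1=0$, the integral contributes at most
$$
C\int_{\mathbb R}(|\tau|+|y|)^{-1-\theta}d\tau\le C|y|^{-\theta}
$$
to $|\partial^pG|$. For large $K$ it follows that $\epsilon_p\partial^pG\ge c|y|^{-\theta}\ge c|x|^{-\theta}$. The derivatives of order $k-1$ are continuous and those of order $k$ are $O(|y|^{-\theta})$. The former are therefore absolutely continuous on almost every line parallel to an axis, and $G$ satisfies (4) as a distribution.

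We smooth $G$ by patching local mollifications, a standard device. Take a partition of unity $\zeta_j=\zeta(2^{-j}\cdot)\ge0$, $j\in\mathbb Z$, with $\zeta$ supported in an annulus. Let $G_j$ be $G$ mollified at scale $2^j\delta$ and put $b=\sum_j\zeta_jG_j$. This function is $(k-\theta)$-homogeneous. Since $\sum_j\partial^\mu\zeta_j=0$ for $\mu\ne0$,
$$
\partial^pb=\sum_j\zeta_j\partial^pG_j+\sum_{0\ne\mu\le p}\binom p\mu\sum_j\partial^\mu\zeta_j\,\partial^{p-\mu}(G_j-G).
$$
On $1\le|x|\le2$ the first sum has sign $\epsilon_p$ and stays away from zero. The second tends to zero uniformly as $\delta\to0$. Homogeneity now gives (4).

Finally, for $k\ge1$ we have $b\in C^{k-1}(\mathbb R^d)$, and (4) holds as a distribution for the same reason as before. Mollify $b$ at scale $\rho$ to get $b_\rho$. Then $m(b_\rho)\ge0$ everywhere and $m(b_\rho)\ge c\rho^{-\theta}$ on $Q(0,\rho)$. The $C^{k-1}(I)$ norm of $b_\rho$ is bounded uniformly in $\rho$, so Leibniz's rule gives $m(\chi b_\rho)\ge-C$. Take $v=\chi b_\rho/C$. ■

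For $Q=Q(x_Q,s)$ write $w_Q=s^\beta w((\cdot-x_Q)/s)$. This operation multiplies the values of $m$ by $s^{\beta-k}$.

**Lemma 2** *Let $\beta<k<\beta+1$ and $\delta>0$. Suppose $w\in C_c^\infty(I)$ has $m(w)\ge-1$ everywhere and $m(w)\ge\delta\rho^{\beta-k}$ on $N$ disjoint cubes of side $\rho$. Then $N\le C_\delta\,\rho^{-D}$.*

**Proof.** Lemma 1 with $\theta>k-\beta$ gives $\rho_1$ and $v$ with $m(v)\ge-1$ everywhere and $m(v)\ge\delta^{-1}\rho_1^{\beta-k}$ on $Q(0,\rho_1)$. Summing over the $N$ cubes, $w+\delta\sum_Qv_Q$ is an $(N,\rho\rho_1)$-pattern. Hence $N\le(\rho\rho_1)^{-D}$. ■

The next lemma uses a logarithmic cutoff to localize a member of $\mathcal C$. For $\rho_1<1/2$ put
$$
T_i=\rho_1^{-i},\qquad \chi_i=\chi(\cdot/T_i),\qquad \lambda=\frac1M\sum_{i=1}^M\chi_i .
$$

**Lemma 3** *Let $k<\beta+1$ and $\phi\in\mathcal C$. There is $C$, independent of $M$, such that:*

*(a) $[\lambda\phi]\le L+C/M$, and $|\partial^\nu(\lambda\phi)|\le CT_M^\alpha/M$ for $|\nu|=q$;*

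*(b) if $k\ge\beta$, then for $p\in\mathcal P$ with $|p|=k$,*
$$
\epsilon_p\partial^p(\lambda\phi)\ge-\frac CM\sum_{i=1}^MT_i^{\beta-k}\,1_{Q(0,T_i)\setminus Q(0,T_{i-1})}.
$$

**Proof.** Taylor's formula gives $|\partial^\nu\phi(x)|\le C(1+|x|)^{\beta-|\nu|}$ for $|\nu|\le q$. In (b) we have $k=q+1$ and $\chi_i\epsilon_p\partial^p\phi\ge0$. All other terms in Leibniz's rule are $O(T_i^{\beta-k})$ and vanish outside the $i$th annulus. This proves (b).

By scaling, $[\chi_i\phi]\le C$ and $|\partial^\nu(\chi_i\phi)|\le CT_i^\alpha$ for $|\nu|=q$. Summing the latter bound gives the second part of (a).

For the first part fix $x\ne y$. Let $i_x,i_y\ge0$ be the first indices $i$ for which $Q(0,T_i)$ contains $x$ and $y$ respectively, and suppose $i_y\le i_x$. Consider the Hölder quotient of $\partial^\nu(\chi_i\phi)$ at $(x,y)$. It is at most $L$ for $i>i_x$ and is zero for $i<i_y$. For $i_y<i<i_x$ it is at most $C(T_{i_y}/T_{i_x-1})^\alpha$, which is below $L$ unless $i_x-i_y$ is bounded by a constant. So it exceeds $L$ for a bounded number of indices, and for those it is at most $C$. Average over $i$. ■

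## B Proofs and Technical Notes

### B.1 Proof of Proposition 1

A pattern has $\int\partial^pw=0$, so $N\rho^d\rho^{\alpha-1}\le1$. This is the upper bound.

For the lower bound take $v$ from Lemma 1 with $\theta>1-\alpha$, and let $K=\lfloor\rho(c\rho^{-\theta})^{1/(1-\alpha)}\rfloor$. Divide $I$ into $K^d$ equal cubes with centers $x_i$. Then $\sum_iK^{-k}v(K(\cdot-x_i))$ is a $(K^d,\rho/K)$-pattern. Letting $\rho\to0$ gives $D\ge d(1-(1-\alpha)/\theta)$. Now let $\theta\to1$.

Suppose the family is coherent with vector $a$. Choose a smooth $G$ on $\mathbb R$ with $G^{(k)}\ge0$, such that $G^{(k)}\ge\rho^{\alpha-1}$ on $\lfloor\rho^{-\alpha}\rfloor$ disjoint intervals of length $C\rho$ near zero. We can keep $\int G^{(k)}$ bounded, and hence keep the lower derivatives locally bounded, uniformly in $\rho$. With the proper sign, $w=\pm c\,\chi(x)G(a\cdot x)$ has $m(w)\ge-1$. It also has $m(w)\ge c\rho^{\alpha-1}$ on $c\rho^{-(d-1+\alpha)}$ disjoint cubes of side $\rho$. Lemma 2 gives $D\ge d-1+\alpha$.

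For the last family, let $w$ be a pattern. The map $x\mapsto(x_1+w_1,\,x_2-w_2)$, with subscripts on $w$ denoting derivatives, is the identity near the boundary of $I$. Its Jacobian $(1+w_{11})(1-w_{22})+w_{12}^2$ therefore has integral one. The Jacobian is nonnegative, and is at least $\rho^{2(\alpha-1)}$ on the $N$ squares. Thus $N\le\rho^{-2\alpha}$. ■

### B.2 Proof of Theorem 1: upper bound

This part allows any $k$.

**Lemma 4** *Given $t,\eta>0$, the following holds for all large $R$. Let $\phi,\psi$ be functions on $[-R,R]^d$ with $[\phi],[\psi]\le L$ that obey the restrictions of order at least $\beta$. Suppose that some Riemann sum of $(\phi-\psi)^2$ over the subcubes of side $1/R$ is at most $t^2$.*

*(a) Then $|\phi-\psi|\le\omega(t)+\eta$ on $[-\frac12,\frac12]^d$.*

*(b) If $k>\beta$ and some restricted derivative $\epsilon_p\partial^p\phi$ of order $k$ has mass at most $1/R$ on $(-R,R)^d$, then $|\phi-\psi|\le\eta$ there.*

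**Proof.** Take a sequence of counterexamples with $R\to\infty$, and in (b) with a fixed $p$. Subtract from both functions the Taylor polynomial of $\phi$ of degree $q$ at zero. This changes none of the hypotheses.

The difference $\phi-\psi$ is a polynomial of degree at most $q$ plus a locally bounded remainder. These polynomials stay bounded. Otherwise, after normalization, they would have a nonzero limit with zero $L_2$ norm on $[-1,1]^d$. By the Arzelà–Ascoli theorem a subsequence converges locally in $C^q$ to $\phi,\psi\in\mathcal C$, and $u=\phi-\psi$ has $\|u\|_2\le t$. Translation invariance gives $|u|\le\omega(t)$ everywhere, which proves (a).

In (b) the limit has $\partial^p\phi=0$, so $\partial^pu$ has one sign. We show that $u=0$. A mollification $v$ of $u$ is smooth, lies in $L_2$ and vanishes at infinity. Let $J=\{i:p_i>0\}$. The $p$th finite difference of $v$ with step $s$, started at $x-\frac s2\sum_{i\in J}e_i$, equals
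$$
\int_{\mathbb R^J}\partial^pv(x+y)\prod_{i\in J}s^{p_i-1}N_{p_i}\big(y_i/s+\tfrac12\big)\,dy,
$$
where $N_j$ is the cardinal B-spline on $[0,j]$. As $s\to\infty$ all nodes of the difference go to infinity, so the integral tends to zero. Each $N_j$ is continuous and positive at $1/2$, so Fatou's lemma gives $\partial^pv(x)=0$. Since $x$ is arbitrary, the Fourier transform shows that $v=0$. Hence $u=0$. ■

*Counting rough points.* Every $f\in\mathcal F$ has at most $Ch^{-D}$ rough points, where $C$ may depend on $R$. This is clear for $k\le\beta$. Otherwise take a nonnegative $\zeta\in C_c^\infty((0,1)^d)$ equal to one near $S_0$.

If $k\ge\beta+1$, the claim follows from $\int\zeta\,\epsilon_p\partial^pf\le B\|\partial^p\zeta\|_1$ and the bounded overlap of the windows. If $\beta<k<\beta+1$, let $f_h$ be $f$ mollified at scale $h$, with a kernel that is positive on $[-R-1,R+1]^d$. The derivatives of $f_h$ up to order $k-1=q$ are bounded by $B$, so $m(\zeta f_h)\ge-C$. On every rough cell, $m(\zeta f_h)\ge ch^{\beta-k}$. Lemma 2 gives the claim.

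*Coverage.* Given the design, $\ell V_z(f)$ at the true $f$ is chi-squared with at most $(2R^2)^d$ degrees of freedom. Thus $P(V_z(f)>2a)\le h^{a+o(1)}$ for fixed $a>0$. By a union bound, uniformly over $\mathcal F$, the true function is accepted with probability $1-o(1)$ and weakly accepted with probability $1-o(h^{2\beta})$.

*Width.* Outside an event of probability at most $Ch^{-d}e^{-cnh^d}$, every bin has $N_E\ge(1-\eta)g_0n(h/R)^d$. Assume this holds.

Let $V_z(f),V_z(f')\le2a$, and put $\phi=h^{-\beta}f(z+h\cdot)$ and $\psi=h^{-\beta}f'(z+h\cdot)$. The sample mean of $f-f'$ in a bin equals its value at some point of the bin. The triangle inequality and the identity $nh^{2\beta+d}=\sigma^2\ell$ therefore bound a Riemann sum of $(\phi-\psi)^2$ by
$$
t_a^2=\frac{8a}{(1-\eta)g_0}.
$$
Choose $R$ so that Lemma 4 applies with both $t_{D+\eta}$ and $t_{d+2\beta+1}$.

Two weakly accepted functions then differ by at most $Ch^\beta$ on $S_0$. For two accepted functions, use Lemma 4(a) at points that are rough for both and Lemma 4(b) at all other points. They differ by at most $h^\beta(\omega(t_{D+\eta})+\eta)$ on $S_0$.

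The error of the estimator is at most half of this width when the true function is accepted. It is at most $Ch^\beta$ when the true function is weakly accepted, and at most $2B$ always. Therefore
$$
\limsup_{n\to\infty}h^{-2\beta}\mathcal R_n(\mathcal F)\le\tfrac14\big(\omega(t_{D+\eta})+\eta\big)^2 .
$$
As $\eta\to0$ the right side tends to $\frac14A^2(8D/g_0)^{2r}$, which is the upper bound in (3).

The envelopes are measurable. Indeed, $\mathcal F$ is compact in $C(S)$ and roughness is an open condition on $f$. For a given assignment of observations to bins, (2) is therefore a closed condition on $f$ and the data. ■

### B.3 Proof of Theorem 1: lower bound

The statistical step is the argument of Korostelev (1993) and Donoho (1994).

**Lemma 5** *Let $U\subset S_0$ be a cube and $g_1=\sup_Ug$. Let $u$ be continuous with compact support, with $u(0)>0$ and $g_1\|u\|_2^2<8D'$. Suppose that for all large $n$ there are $N\ge ch^{-D'}$ functions $u_i=h^\beta u((\cdot-x_i)/h)$ with disjoint supports in $U$, and a function $f_0$, such that $f_0+\sum_i\tau_iu_i\in\mathcal F$ for all $\tau\in\{0,1\}^N$. Then*
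$$
\liminf_{n\to\infty}h^{-2\beta}\mathcal R_n(\mathcal F)\ge u(0)^2/4 .
$$

**Proof.** Put $\Delta_i^2=\sigma^{-2}\sum_ju_i(X_j)^2$. Its mean is at most $g_1\|u\|_2^2\ell$ and its variance is $O(h^{2\beta}\ell)$. Choose $D''$ strictly between $g_1\|u\|_2^2/8$ and $D'$. With probability tending to one, at least half of the indices have $\Delta_i^2\le8D''\ell$.

Draw $\tau$ uniformly. Given such a design, the $N$ testing problems are independent. With $\Phi$ the normal distribution function, the probability of recovering $\tau$ is at most
$$
\prod_i\Phi(\Delta_i/2)\le\exp\big(-\tfrac12Nh^{D''+o(1)}\big)\to0 .
$$
An estimator with uniform error below $h^\beta u(0)/2$ recovers $\tau$. ■

It remains to place a nearly extremal pair from $\mathcal C$ at nearly $h^{-D}$ locations. We first need an interior point of the restrictions. For small $\delta_0$ and then small $c_0$, the polynomial
$$
f_*=c_0\sum_{p\in\mathcal P}\epsilon_p\,\delta_0^{|p|}x^p/p!
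$$
lies in $\mathcal H$ and has $\epsilon_p\partial^pf_*\ge c_*>0$ on $S$ for all $p\in\mathcal P$.

Next, $A>0$. If $k>\beta$, let $\phi$ be a small multiple of the function $b$ in (4) with $\theta=k-\beta$. It is $\beta$-homogeneous, so $[b]<\infty$. If $k\le\beta$, let $\phi$ be a small multiple of $\sum_{p\in\mathcal P,\,|p|=\beta}\epsilon_px^p/p!$. In both cases $\phi$ stays in $\mathcal C$ when a sufficiently small smooth bump is subtracted.

Fix $\eta<1/3$ and a cube $U\subset S_0$ of side $a$ with $g_1\le g_0+\eta$. If $k\le\beta$, put $D'=d$. If $k>\beta$, fix an $(N_0,\rho)$-pattern $w$ whose exponent $D'=\log N_0/\log(1/\rho)$ is positive and exceeds $D-\eta$. Take $\phi_0,\phi_1\in\mathcal C$ such that $u=\phi_1-\phi_0$ has $u(0)>0$ and $g_1\|u\|_2^2<8D'$.

We shall construct a smooth function $W$ and a family $\mathcal G$ of at least $ch^{-D'}$ disjoint cubes in $U$, each of side $hT_{M+1}$. The hypotheses are
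$$
f_\tau=\eta f_*+\delta W+(1-3\eta)\sum_{Q\in\mathcal G}h^\beta(\lambda\phi_{\tau_Q})\Big(\frac{\cdot-x_Q}h\Big),\qquad\tau\in\{0,1\}^{\mathcal G}.\tag{5}
$$
We choose $\delta$ small, then $M$ large, and then let $n\to\infty$.

*Construction for $k\le\beta$.* Take $\rho_1=1/3$ and $W=0$, and let $\mathcal G$ be a grid.

*Construction for $k>\beta$.* By Lemma 1, choose $\rho_1<1/2$ and $v$ with $m(v)\ge-1$ everywhere and $m(v)\ge2\rho_1^{\beta-k}$ on $Q(0,\rho_1)$. Choose $J\ge1$ and $s_0\in(\rho a,a]$ so that $s_0\rho^J=hT_{M+1}$.

We iterate the pattern as in the construction of a Cantor set. Let $\mathcal G_0$ consist of one cube of side $s_0$ in $U$. Obtain $\mathcal G_{j+1}$ by copying the $N_0$ cubes of the pattern, rescaled, into each member of $\mathcal G_j$. Then $\mathcal G=\mathcal G_J$ has $\rho^{-JD'}\ge ch^{-D'}$ members. Put
$$
W=\sum_{j<J}\sum_{Q\in\mathcal G_j}w_Q+\sum_{Q\in\mathcal G}\sum_{i=2}^{M+1}v_{Q(x_Q,hT_i)} .
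$$

Add these terms in order of decreasing side. A term of side $s$ lowers $m$ by at most $s^{\beta-k}$. For every term after the first, the earlier terms have already made $m\ge s^{\beta-k}$ on its cube. On the cubes of sides $hT_M,\dots,hT_1$ they have made $m$ at least twice this large. Hence
$$
m(W)\ge-s_0^{\beta-k}\ \text{ everywhere},\qquad m(W)\ge(hT_i)^{\beta-k}\ \text{ on }Q(x_Q,hT_i),\quad1\le i\le M.\tag{6}
$$

Terms of equal side $s$ have disjoint supports. The $q$th derivatives of their sum therefore change by at most $C\min(s^\alpha,s^{\alpha-1}t)$ over a distance $t$. The sides decrease geometrically and $0<\alpha<1$, so these bounds add up to at most $Ct^\alpha$. Thus $[W]+\|W\|_{C^q}\le C$, with $C$ independent of $J$ and $M$.

*Verification that $f_\tau\in\mathcal F$.* The supports in the last sum of (5) are at least $hT_M$ apart. By both parts of Lemma 3(a), that sum has seminorm at most $L+C/M$. Therefore
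$$
[f_\tau]\le\eta L+C\delta+(1-3\eta)(L+C/M)\le L .
$$
Also $\|f_\tau-\eta f_*\|_{C^q}\le C\delta+o(1)$. This gives the bounds by $B$ and all restrictions of order at most $q$.

If $k=\beta$, Lemma 3(b) shows that the remaining signed derivatives are at least $\eta c_*-C/M\ge0$. If $k>\beta$, take $\delta(\rho a)^{\beta-k}\le\eta c_*$ and $C/M\le\delta$. Then (6) and Lemma 3(b) give the restrictions of order $k$.

*Conclusion.* Since $\lambda(0)=1$ and $0\le\lambda\le1$, Lemma 5 applies to $(1-3\eta)\lambda u$. Optimizing over the pair gives
$$
\liminf_{n\to\infty}h^{-2\beta}\mathcal R_n(\mathcal F)\ge\tfrac14(1-3\eta)^2A^2(8D'/g_1)^{2r}.
$$
Let $\eta\to0$. ■

### B.4 Proof of Corollary 1

We always have $A\le A_0$. In (i), $\mathcal C$ and $D$ are the same as without restrictions. Part (iii) follows from Theorem 1 and Proposition 1.

In (ii), $[\phi]\le L$ means that all derivatives of order $\beta$ are bounded by $L$. Without restrictions, the differences $\phi-\psi$ are exactly the functions with $[u]\le2L$. With restrictions, every $u$ with $[u]\le L$ is still a difference. To see this use $P\pm u/2$, where $P=\frac L2\sum_{p\in\mathcal P,\,|p|=\beta}\epsilon_px^p/p!$. If all derivatives of order $\beta$ are signed, there are no other differences. By scaling, halving the bound on $[u]$ multiplies $A^{1/r}$ by $2^{-d/\beta}$.

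For (iv) we compute a one-point modulus of the kind used by Kwon & Kwon (2020). By reflection, suppose the functions increase in the first $j$ coordinates. Put $c_i=L$ for $i\le j$ and $c_i=2L$ for $i>j$. A difference with $u(0)=t$ satisfies $u(x)\ge t-\sum_ic_i|x_i|^\beta$. The positive part of this bound is itself the difference $\max(\phi,\psi)-\psi$ of two members of $\mathcal C$, where
$$
\phi=t-L\sum_{i\le j}(x_i)_-^\beta-L\sum_{i>j}|x_i|^\beta,\qquad
\psi=L\sum_{i\le j}(x_i)_+^\beta+L\sum_{i>j}|x_i|^\beta .
$$
By Dirichlet's integral, its squared norm is
$$
\frac{2^{d+1}\Gamma(1+1/\beta)^d}{\Gamma(3+d/\beta)}\;t^{1/r}\prod_ic_i^{-1/\beta}.
$$
Thus $A$ is the value of $t$ at which this expression equals one. Insert it in (3) with $D=d-1+\beta$. The case $j=0$ gives $A_0$. ■

### B.5 Proof of Theorem 2

(a) The lower bound follows from Theorem 1 on intervals increasing to $(0,1)$.

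For the upper bound use the windows contained in $[0,1]$, and add the end windows $[0,2Rh]$ and $[1-2Rh,1]$. In these two windows acceptance requires $V\le2\eta$, which the true function satisfies with probability $1-o(1)$. Weak acceptance is unchanged. If $p>\beta$, the measure $\epsilon_pf^{(p)}$ has total mass at most $L$, so there are still $O(h^{-\alpha})$ rough points.

On an end window, the rescaled difference of two accepted functions has seminorm at most $2L$, and its square has a Riemann sum of at most $C\eta$. Apply the compactness argument of Lemma 4 on each unit interval. It bounds the difference by a quantity that tends to zero as $R\to\infty$ and then $\eta\to0$. It also bounds the rescaled difference of weakly accepted functions by a constant. The rest of Section B.2 is unchanged.

(b) By symmetry suppose that $\mu=f^{(p)}\ge0$. In this part only, let $h$ be a power of two with $h\asymp n^{-1/(2\beta+1)}$. For small $c$, the functions $0$ and $c(-1)^ph^\beta(1-x/h)_+^p$ belong to $\mathcal F$. The Kullback–Leibler divergence between their sample laws is bounded, so the two-point argument gives the lower bound.

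For the upper bound we use recursive dyadic partitioning. Let $J$ be a dyadic interval of length $s=Kh\ge h$. If $J$ contains neither $0$ nor $1$, put
$$
M_J=s^{p-1}\int\zeta_J\,d\mu=(-1)^ps^{p-1}\int\zeta_J^{(p)}f .
$$
Here $\zeta_J$ is a rescaled fixed smooth cutoff, with values in $[0,1]$, equal to one on $J$ and supported in the concentric double of $J$. Let $P_J$ be the $L_2(J)$ projection of $f$ on polynomials of degree below $p$. By Taylor's formula, $|f-P_J|\le Cs^\beta$ on $J$, and also $|f-P_J|\le CM_J$ when $M_J$ is defined.

Both $M_J$ and the coefficients of $P_J$ in a rescaled basis have the form $s^{-1}\int\kappa f$, with $\kappa$ bounded and supported on length $O(s)$. Estimate each by the sample mean of $Y\kappa(X)/(sg(X))$. Let $Z_J$ be the larger of $\sup_J|\hat P_J-P_J|$ and, when it is defined, $|\hat M_J-M_J|$. Bernstein's inequality gives
$$
P(Z_J>th^\beta)\le Ce^{-cK\min(t^2,t)}.\tag{7}
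$$

Start from $[0,1]$. Split an interval longer than $h$ if it contains $0$ or $1$, or if $\hat M_J>2h^\beta$. On each terminal interval report $\hat P_J$.

Call $J$ *heavy* if it contains $0$ or $1$, or if $M_J>h^\beta$. To count heavy intervals, take a cutoff $\zeta\ge0$ supported in $(0,1)$, equal to one on $[s/2,1-s/2]$, with $|\zeta^{(p)}|\le Cs^{-p}$. On each end interval, $\zeta^{(p)}$ annihilates polynomials of degree at most $p-2$. Since $q\le p-2$, we may subtract a Taylor polynomial of $f$ there. This gives $\int\zeta\,d\mu\le Cs^{\beta+1-p}$, and hence $\sum_{|J|=s}M_J\le Cs^\beta$. So at most $CK^\beta$ intervals of length $Kh$ are heavy.

Let $\mathcal N_K$ consist of the intervals of length $Kh$ that are the root or have a heavy parent. This set is nonrandom and has at most $CK^\beta$ members. Let $K^*$ be the largest $K$ such that $Z_J>h^\beta$ for some $J\in\mathcal N_K$, and put $K^*=1$ if there is none. By (7),
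$$
P(K^*=K)\le CK^\beta e^{-cK}.
$$

By induction from the root, every visited interval of length $Kh\ge K^*h$ lies in $\mathcal N_K$. A terminal interval longer than $K^*h$ therefore has $Z_J\le h^\beta$ and $M_J\le3h^\beta$, and its error is at most $Ch^\beta$.

Let $\mathcal D_K$ be the set of dyadic subintervals, of length at least $h$, of members of $\mathcal N_K$. It has at most $CK^{\beta+1}$ members. Every other terminal interval lies in $\mathcal D_{K^*}$ and has error at most $C(K^*h)^\beta+Z_J$. Since $EZ_J^4\le Ch^{4\beta}$, the Cauchy–Schwarz inequality bounds the risk by
$$
Ch^{2\beta}\Big(1+\sum_{K\text{ dyadic}}K^{2\beta+1}P(K^*=K)^{1/2}\Big)\le Ch^{2\beta}.\qquad ■
$$

### B.6 Proof of Theorem 3

For $\beta>1$ use Theorem 1 and Proposition 1. Let $\beta\le1$. The upper bound with $D=\beta$ is the last assertion of Theorem 1. By reflecting coordinates and changing the sign of $f$, we may take all signs positive. A small multiple of $\Phi(x_1)\Phi(x_2)$ stays in $\mathcal C$ when a small smooth bump is subtracted, so $A>0$.

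*Making the difference compactly supported.* Take $\phi,\psi\in\mathcal C$ with $u=\phi-\psi\in L_2$. Mollifying both functions does not increase $\|u\|_2$ and changes $u(0)$ arbitrarily little. So we may assume that $u$ and $\nabla u$ lie in $L_2$ and vanish at infinity.

Put $\chi_T=\chi(\cdot/T)$ and $\tilde\phi=\psi+\chi_Tu=\chi_T\phi+(1-\chi_T)\psi$. Then $[\tilde\phi]\le L+CT^{-\beta}$. For $p\in\mathcal P$ we have $\partial^p\tilde\phi\ge-|E_p|$, where $E_p=\partial^p(\chi_Tu)-\chi_T\partial^pu$. Each $E_p$ is supported in $Q(0,T)\setminus Q(0,T/2)$ and is bounded by $C(|u|+|\nabla u|)/T$. Define
$$
Z(x)=\int_{-\infty}^{x_1}\!\int_{-\infty}^{x_2}|E_{(1,1)}|+\int_{-\infty}^{x_1}\sup_y|E_{(1,0)}(t,y)|\,dt+\int_{-\infty}^{x_2}\sup_y|E_{(0,1)}(y,t)|\,dt .
$$
By Cauchy–Schwarz, $\|E_{(1,1)}\|_1\to0$ as $T\to\infty$. The other two terms, and $\nabla Z$, are bounded by a constant times the supremum of $|u|+|\nabla u|$ outside $Q(0,T/2)$. Hence $Z$ and $\nabla Z$ tend to zero uniformly, and $[Z]\to0$. Moreover $\partial^pZ\ge|E_p|$. For large $T$, it follows that
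$$
\phi_1=(1-\eta)(\tilde\phi+Z)\quad\text{and}\quad\phi_0=(1-\eta)(\psi+Z)
$$
belong to $\mathcal C$. Their difference is $(1-\eta)\chi_Tu$.

*Placing the pairs.* Compose $\phi_0$ and $\phi_1$ with the coordinatewise projection onto the closure of $Q(0,T)$. This preserves their difference, the restrictions and the bound on the seminorm. Both functions are now bounded, say by $C_0$.

Take a square $U\subset S_0$ of side $a$ with $g_1\le g_0+\eta$. Place $N=\lfloor\delta h^{-\beta}\rfloor$ equally spaced points $x_i$ on its diagonal, at coordinate distance $\Delta=a/(N+1)$. For small $\delta$ and large $n$ we have $Th\le\Delta/2$. The functions
$$
f_\tau=\sum_ih^\beta\phi_{\tau_i}\big((\cdot-x_i)/h\big)
$$
obey the restrictions and are bounded by $C_0\delta\le B$.

Along either axis, the $i$th term varies only on an interval of length $Th$. An increment of length $t<\Delta/2$ changes at most one term, so it changes $f_\tau$ by at most $Lt^\beta$. A longer increment changes at most $5t/\Delta$ terms, so it changes $f_\tau$ by at most $10C_0h^\beta t/\Delta\le C\delta t\le Lt^\beta$. Thus $f_\tau\in\mathcal F$.

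Apply Lemma 5 with $D'=\beta$, optimize over the pair, and let $\eta\to0$. ■

### B.7 Proof of Theorem 4

Change signs so that the functions are convex. In the proof of Theorem 1 take $k=2$, and replace the operators $\epsilon_p\partial^p$ of top order by the directional derivatives $\partial_a^2$ with $|a|=1$. Then $m(w)$ is the smallest eigenvalue of the Hessian of $w$. It is still superadditive, and the Leibniz bounds are uniform in $a$. Three steps need a replacement.

For the interior point take $f_*=c_0(\sum_i\epsilon_{e_i}x_i+\delta_0|x|^2)$, where the sum is over the monotone coordinates. In Lemma 1 take $b=|x|^{2-\theta}$, for which $m(b)\ge c|x|^{-\theta}$. In Lemma 4(b) pass to a convergent subsequence of the directions with small mass. The limit has $\partial_a^2\phi=0$, and the same argument applies after a rotation.

It remains to find the supremum in Definition 3 for $1<\beta<2$. The lower bound $d\alpha$ in Section B.1 uses only Lemma 1. Conversely, let $w$ be a pattern. The Hessian of $|x|^2/2+w$ is positive semidefinite, and its determinant has integral one over $I$. On the $N$ cubes the determinant is at least $\rho^{d(\alpha-1)}$. Hence $N\le\rho^{-d\alpha}$ and $D=d(\beta-1)$. ■

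## References

Beresteanu, A. (2007). Nonparametric estimation of regression functions under restrictions on partial derivatives, working paper, Duke University.

Bertin, K. (2004a). Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes, *Bernoulli* **10**: 873–888.

Bertin, K. (2004b). Minimax exact constant in sup-norm for nonparametric regression with random design, *Journal of Statistical Planning and Inference* **123**: 225–242.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery, *Probability Theory and Related Fields* **99**: 145–170.

Donoho, D. L. & Liu, R. C. (1991). Geometrizing rates of convergence, III, *Annals of Statistics* **19**: 668–701.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves, *Bernoulli* **9**: 423–449.

Efromovich, S. (2001). Density estimation under random censorship and order restrictions: From asymptotic to small samples, *Journal of the American Statistical Association* **96**: 667–684.

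Hengartner, N. W. & Stark, P. B. (1995). Finite-sample confidence envelopes for shape-restricted densities, *Annals of Statistics* **23**: 525–550.

Kiefer, J. (1982). Optimum rates for non-parametric density and regression estimates under order restrictions, *Statistics and Probability: Essays in Honor of C. R. Rao*, North-Holland, pp. 419–428.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant, *Theory of Probability and its Applications* **38**: 737–743.

Kwon, K. & Kwon, S. (2020). Adaptive inference in multivariate nonparametric regression models under monotonicity, arXiv:2011.14219.

Lebair, T. M., Shen, J. & Wang, X. (2017). Minimax lower bound and optimal estimation of convex functions in the sup-norm, *IEEE Transactions on Automatic Control* **62**: 3482–3487.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators, *Annals of Statistics* **8**: 1348–1360.

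Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression, *Annals of Statistics* **10**: 1040–1053.

Wang, X. & Shen, J. (2013). Uniform convergence and rate adaptive estimation of convex functions via constrained optimization, *SIAM Journal on Control and Optimization* **51**: 2753–2787.
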